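# The Average Delay at Every Constant Rate Does Not Determine an I.I.D. Block Fading Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Fan described a block Rayleigh fading channel by the queue that a constant rate stream builds in front of it, and obtained closed forms in the low SNR regime. This paper shows how far such a description can be pushed. We consider i.i.d. block fading with an infinite buffer. The reference channel is assumed to have a regular service density, a condition that Rayleigh fading meets at every SNR. First, we construct an infinite-dimensional family of channels whose average delay per nat equals that of the reference exactly, at every rate below the ergodic capacity. Separate families match the average busy period, or any one cumulant of the backlog. At each rate outside a discrete set, these families contain channels whose queue tails are exponentially lighter, and others whose tails are exponentially heavier, than that of the reference. Second, we prove that the complete stationary distributions of the backlog in nats, at a given set of rates, determine the reference channel if and only if the sum of those rates is infinite.

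## I. Introduction

Shannon's capacity tells us which constant rates an AWGN channel can carry [1]. A fading channel offers a random amount of service in each block, so a constant rate stream must be buffered. Two channels with the same ergodic capacity can then delay the stream very differently. It is natural to replace the single number by a curve, such as the average delay as a function of the rate. We ask how much of the channel such a curve retains.

### A. From the channel to the queue: effective capacity and closed forms

Berry and Gallager [2] studied the average delay of a buffered fading link. Wu and Negi [3] summarized a link by its effective capacity, which relates the input rate to the decay exponent of the queue. For i.i.d. fading this curve is equivalent to the Laplace transform of the service, so it determines the channel.

Dong and Fan [4] proposed to characterize a channel by several responses to a constant rate input. For Rayleigh fading at low SNR, the service in a block is exponential. At traffic load $\theta$ they found the generating function of the number of queued packets,
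$$\frac{(1-\theta)(1-z)}{1-ze^{\theta(1-z)}},\tag{1}$$
together with the empty-buffer probability, the average busy period and the average waiting time,
$$1-\theta,\qquad \frac{\theta}{1-\theta},\qquad \frac{\theta^2}{2(1-\theta)}.\tag{2}$$

Their derivation rests on the memoryless property, which suggests two improvements. One is a converse, stating that these formulas hold only for exponential service. The other is a theorem that the delay curve of a channel determines the channel, and hence its overflow behavior.

### B. From the queue to the channel: probing and Wiener–Hopf factors

Constant rate probes are used to infer service curves, both for deterministic systems [5] and, as probabilistic bounds, for random ones [6]. Inverse problems for queues are surveyed in [7], and characterization problems for the $GI/G/1$ queue go back at least to [8].

The closest mathematical results that we know concern random walks. Chaumont and Doney [9] conjectured that a walk which can move upward is determined by the laws of its running maxima at all finite times, and proved this in many cases. Kwaśnicki [10] proved it in general. Thus the *transient* queue at one rate determines the channel. The data in [4] are instead *stationary*, and it is the rate that varies. We know of no earlier identification result for data of this kind.

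### C. Overview of this paper

There are two obstacles to constructing channels with a common delay curve.

1. The curve depends nonlinearly on the service law and diverges at the ergodic capacity, yet it must be held fixed at a continuum of rates.
2. Its linearization has no explicit inverse for a general channel.

We remove the divergence by shifting a contour in Spitzer's formula. We then prove that the linearization is onto, by using the effective capacity as a complex change of variable. For a regular reference channel (Definition 1), the results are as follows.

- *a)* Infinitely many channels have exactly its average delay per nat at all rates. The same holds, one curve at a time, for the average busy period and for each cumulant of the backlog (Theorem 1).
- *b)* Such a curve does not determine the tail of the queue within any constant factor (Corollary 2).
- *c)* It does determine the service distribution to infinite order at zero (Proposition 1).
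- *d)* The backlog distributions at a set of rates determine the channel exactly when the rates have an infinite sum (Theorem 2).

Sections II and III give the model. Section IV treats the averages, and Section V treats the distributions. Section VI gives an explicit example and Section VII concludes. Theorem 1 is proved in the Appendix.

## II. System Model

As in [4], block $n$ provides $s_n=WT_B\ln(1+\rho\gamma_n)$ nats of service. Here $W$ is the bandwidth, $T_B$ is the block length, $\rho$ is the SNR, and the power gains $\gamma_n$ are i.i.d. Every law of $s_n$ on $[0,\infty)$ comes from some law of $\gamma_n$.

We measure data in units of $\mathsf E[s_n]$. A *channel* is therefore a distribution function $F$ on $[0,\infty)$ with mean one, and we write $\phi(z)=\mathsf E[e^{-zs_n}]$. One packet of size $\theta\in(0,1)$ enters an infinite FIFO buffer in each block. Thus $\theta$ is the ratio of the rate to the ergodic capacity.

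**Definition 1.** A channel $F_0$ is *regular* if it has a density $f_0$ with the following properties.

- (R1) For some $c_0>0$, the function $e^{c_0x}f_0(x)$ is integrable and of bounded variation.
- (R2) For some integer $p\ge0$, we have $\inf_{0<x\le b}f_0(x)/x^p>0$ for every $b>0$.

The low SNR model $f_0(x)=e^{-x}$ of [4] is regular. So is the exact service under Rayleigh, Rician or Nakagami-$m$ ($m\ge1$) fading, at any SNR. By (R1), $f_0$ is bounded, and its transform satisfies
$$|\phi_0(z)|\le C/(1+|z|),\qquad \operatorname{Re}z\ge-c_0.\tag{3}$$
Throughout, $F_0$ is a regular channel and $F$ is an arbitrary one. For a function $h$, we write $\hat h(z)=\int e^{-zx}h(x)\,dx$.

## III. Queueing Model Formulation

The facts about random walks in Sections III-A and III-B are classical [11, Ch. VIII and XIII].

### A. The backlog and its averages

The backlog at the end of block $n$ obeys $Q_n=(Q_{n-1}+\theta-s_n)^+$. Its unique stationary law is that of
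$$Q_\theta=\sup_{n\ge0}(n\theta-S_n),\qquad S_n=s_1+\dots+s_n.$$
The number of unfinished packets is $L_\theta=\lceil Q_\theta/\theta\rceil$. For integers $j\ge0$, define
$$\kappa_j(F;\theta)=\sum_{n\ge1}\frac1n\,\mathsf E\big[(n\theta-S_n)^j;\,S_n<n\theta\big].\tag{4}$$
By Spitzer's identity, $\kappa_0=-\ln\Pr\{Q_\theta=0\}$, and $\kappa_j$ is the $j$-th cumulant of $Q_\theta$ for $j\ge1$.

By Little's law, a nat waits $\kappa_1/\theta$ complete blocks on average. This is the *average delay*. The busy period of [4] is one less than the return time of $Q_n$ to zero, so its mean is $e^{\kappa_0}-1$.

### B. Ladder heights and the decay exponent

Let $a_\theta$ be the defective law of the first positive value of $n\theta-S_n$ under $F_0$. It is carried by $(0,\theta]$ and has mass $|a_\theta|=\Pr\{Q_\theta>0\}<1$. The law of $Q_\theta$ is
$$(1-|a_\theta|)\,U_\theta,\qquad U_\theta=\sum_{n\ge0}a_\theta^{*n}.$$
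Put $\chi_\theta(z)=\int e^{zq}a_\theta(dq)$. The Wiener–Hopf factorization states that
$$1-e^{\theta z}\phi_0(z)=(1-\chi_\theta(z))(1-\chi^-_\theta(z)),\qquad \operatorname{Re}z>0,\tag{5}$$
where $\chi_\theta^-$ is analytic and bounded by one.

The effective capacity of $F_0$ is $\alpha(z)=-z^{-1}\ln\phi_0(z)$. It is analytic near the interval $(-c_0,\infty)$. On this interval
$$\alpha'(z)=-\int_0^1t\,(\ln\phi_0)''(tz)\,dt<0,$$
with $\alpha(0)=1$ and $\alpha(\infty)=0$. Let $\zeta(\theta)\ge0$ be the solution of $\alpha(\zeta)=\theta$, for $0<\theta\le1$.

When $\theta<1$, $\zeta(\theta)$ is the positive root of $e^{\theta z}\phi_0(z)=1$, and also of $\chi_\theta(z)=1$. The steps of the walk are at most $\theta$, so Lundberg's bounds give
$$e^{-(k+1)\theta\zeta(\theta)}\le\Pr\{L_\theta>k\}\le e^{-k\theta\zeta(\theta)}.\tag{6}$$
These bounds hold for every channel with $\Pr\{s_1<\theta\}>0$, using its own root.

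**Remark 1.** For exponential service, $a_\theta$ is Lebesgue measure on $(0,\theta]$. Then $Q_\theta$ is the $M/D/1$ workload, $L_\theta$ has the generating function (1), and $\mathsf E[Q_\theta]$ is the last expression in (2).

### C. An estimate for small rates

Let $Z_{n,i}$ be a sum of $n-1$ independent services, of which $i$ have law $F$ and the others have law $F_0$. Replacing one service at a time gives
$$\mathsf E_F[\psi(x-S_n)]-\mathsf E_{F_0}[\psi(x-S_n)]=\sum_{i=0}^{n-1}\mathsf E[R(x-Z_{n,i})],\tag{7}$$
where $R(x)=\int\psi(x-y)\,d(F-F_0)(y)$.

**Lemma 1.** *Suppose that $F(x)\le Mx$ and $F_0(x)\le Mx$ for $x\ge0$. Let $R$ vanish on $(-\infty,0)$ and satisfy $|R(x)|\le Cx^N$ for $x\ge0$. Then for each fixed $q$, as $\theta\to0$,*
$$\sum_{n\ge1}n^q\Pr\nolimits_{F_0}\{S_n\le n\theta\}=O(\theta),\qquad \sum_{n\ge2}n^q\sum_{i=0}^{n-1}\big|\mathsf E[R(n\theta-Z_{n,i})]\big|=O(\theta^{N+1}).$$

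*Proof.* By induction on $k$, a sum of $k$ such services is at most $x$ with probability at most $(Mx)^k/k!$. Also $n^{n-1}/(n-1)!=n^n/n!\le e^n$. Hence
$$\Pr\{S_n\le n\theta\}\le(eM\theta)^n,\qquad |\mathsf E[R(n\theta-Z_{n,i})]|\le C(n\theta)^Ne^n(M\theta)^{n-1}.$$
Summing over $n$ proves both claims. ∎

## IV. Average Delay, Busy Period and Overflow Analysis

### A. Channels with the same curve

**Theorem 1.** *Let $F_0$ be regular. Fix integers $j,d\ge0$ and $\epsilon\in(0,1)$. There exist $b<\infty$ and distinct channels $F_v$, indexed by a neighborhood of $v=0$ in an infinite-dimensional Banach space and including $F_0$, such that:*

1. *$\kappa_j(F_v;\theta)=\kappa_j(F_0;\theta)$ for every $\theta\in(0,1)$;*
2. *$F_v$ and $F_0$ have the same moments of orders $1,\dots,j+1$;*
3. *$F_v$ has a density $f_v$ with $|f_v-f_0|\le\epsilon f_0$, and $f_v-f_0$ is a $C^d$ function that vanishes outside $[0,b]$.*

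*Proof.* See the Appendix. The indices $v$ are functions supported in $[0,b]$, and the densities have the form
$$f_v=f_0+h_v^{(j+2)},\qquad h_v=v+O(\|v\|^2),\tag{8}$$
with the error measured in a norm that dominates the supremum norm. ∎

Taking $f_0(x)=e^{-x}$, with $j=1$ and then $j=0$, gives the following.

**Corollary 1.** *An infinite-dimensional family of non-exponential channels, each with mean and variance one, satisfies $\mathsf E[Q_\theta]=\theta^2/(2(1-\theta))$ for all $\theta\in(0,1)$. Another such family, with mean one, has empty-buffer probability $1-\theta$ and average busy period $\theta/(1-\theta)$ for all $\theta\in(0,1)$.*

**Remark 2.** The following heuristic is not used in the proof. For $j=0$, the curve (4) is
$$F(\theta)+\tfrac12F^{*2}(2\theta)+\tfrac13F^{*3}(3\theta)+\cdots.$$
A change of $F$ near $\theta$ can be cancelled by a change near $2\theta$, and so on upward. Above the capacity there are no more constraints. A similar mechanism causes non-uniqueness for the equation $y'(x)=ay(\lambda x)+by(x)$ with $\lambda>1$ [12].

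### B. Overflow probability

In [4], $\Pr\{L_\theta>k\}$ is called the virtual overflow probability.

**Corollary 2.** *For the family in Theorem 1 there is a set $E\subset(0,1)$, with no accumulation point in $(0,1]$, having the following property. For each $\theta\notin E$, the family contains channels $F_+$ and $F_-$ such that*
$$\frac{\Pr_{F_+}\{L_\theta>k\}}{\Pr_{F_0}\{L_\theta>k\}}\to0,\qquad \frac{\Pr_{F_-}\{L_\theta>k\}}{\Pr_{F_0}\{L_\theta>k\}}\to\infty,$$
*both exponentially fast in $k$.*

*Proof.* Fix an index $v\neq0$. Its transform $\hat v$ is a nonzero entire function, so $E=\{\theta:\hat v(\zeta(\theta))=0\}$ has no accumulation point in $(0,1]$.

Let $\theta\notin E$ and $\zeta=\zeta(\theta)$. By (8), the transform of $F_{tv}$ satisfies
$$e^{\theta\zeta}\phi_{tv}(\zeta)-1=e^{\theta\zeta}\zeta^{j+2}\big(t\hat v(\zeta)+O(t^2)\big).$$
This takes both signs for small $t$. By convexity, $e^{\theta z}\phi_{tv}(z)$ is below one between zero and its positive root, and above one afterwards. The root therefore moves to either side of $\zeta$, according to the sign of $t$. Now apply (6). ∎

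### C. What the curve does determine

**Proposition 1.** *Let $F_0$ be regular, and let $F$ be a channel with $\kappa_j(F;\theta)=\kappa_j(F_0;\theta)$ for all small $\theta$. Then $F(x)-F_0(x)=O(x^N)$ as $x\downarrow0$, for every $N$. In particular, if both distribution functions are real analytic on $[0,\infty)$, including the endpoint, then $F=F_0$.*

*Proof.* By (4), $\kappa_j(F;\theta)=\int_{[0,\theta)}(\theta-x)^j\mu_F(dx)$, where $\mu_F=\sum_n n^{j-1}\operatorname{Law}(S_n/n)$. Differentiating $j+1$ times in the sense of distributions shows that $\mu_F=\mu_{F_0}$ near zero.

By Lemma 1 applied to $F_0$ alone, $F(\theta)\le\mu_{F_0}([0,\theta])=O(\theta)$. So the hypothesis of that lemma holds for the pair $F,F_0$. Put $G=F-F_0$. The equality of the two measures and (7) give, for small $\theta$,
$$G(\theta)=-\sum_{n\ge2}n^{j-1}\sum_{i=0}^{n-1}\mathsf E[G(n\theta-Z_{n,i})].$$
By Lemma 1, $G=O(x^N)$ implies $G=O(x^{N+1})$. Induction from $N=1$ completes the proof. ∎

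Thus the channels of Theorem 1 cannot be found by comparing the usual analytic fading models.

## V. Stationary Queue Length Distribution

We now observe the whole law of $Q_\theta$, but only at selected rates.

**Theorem 2.** *Let $F_0$ be regular and let $\Theta\subset(0,1)$. There is a channel $F\ne F_0$ that gives $Q_\theta$ the same law as $F_0$ for every $\theta\in\Theta$ if and only if*
$$\sum_{\theta\in\Theta}\theta<\infty.$$

The converse part follows the Blaschke-product proof of the Müntz–Szász theorem [13, Ch. 15]. Factorization of bounded analytic functions is also the tool used in [10].

*Proof.* Put $G=F-F_0$, and let $Q_\theta$ be the stationary backlog of $F_0$. For $x>0$,
$$\Pr\{(Q_\theta+\theta-s)^+\ge x\}=\mathsf E[F(Q_\theta+\theta-x)]$$
when $s$ is independent of $Q_\theta$ and has law $F$. Hence the law of $Q_\theta$ is also stationary for $F$ if and only if $\int G(t+q)U_\theta(dq)=0$ for all $t<\theta$.

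On bounded Borel functions, define
$$T_\theta V(t)=V(t)-\int V(t+q)\,a_\theta(dq).$$
These operators commute, and $T_\theta^{-1}V(t)=\int V(t+q)U_\theta(dq)$. The condition at rate $\theta$ is therefore
$$G=T_\theta V_\theta\quad\text{for a bounded }V_\theta\text{ that vanishes on }(-\infty,\theta).\tag{9}$$

*A. Construction.* Suppose that $\Sigma=\sum_\Theta\theta$ is finite. Lemma 1 gives $|a_\theta|\le\sum_n\Pr\{S_n\le n\theta\}=O(\theta)$, so $\sum_\Theta|a_\theta|<\infty$. The products $\prod_\Theta T_\theta$ and $\prod_\Theta T_\theta^{-1}$ therefore converge in norm. The first is convolution with a finite signed measure on $[-\Sigma,0]$.

Choose a nonzero smooth $V$ supported in $[\Sigma,\Sigma+1]$ with $\int V=0$, and set
$$G=\epsilon\Big(\prod_{\theta\in\Theta}T_\theta\Big)V.$$
Then $G$ is smooth, nonzero and supported in $[0,\Sigma+1]$, and $\int G=0$. Since $G'(x)=O(x^p)$, (R2) shows that $f_0+G'$ is a probability density for small $\epsilon$. Its mean is $1-\int G=1$. Omitting the factor $T_\theta$ from the product leaves a function supported in $[\theta,\infty)$. So (9) holds for each $\theta\in\Theta$.

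*B. Converse.* Suppose that the sum is infinite and that (9) holds on $\Theta$. The function $\Delta=\phi-\phi_0$ is analytic and bounded by 2 in $\operatorname{Re}z>0$. There, (9) gives
$$\Delta(z)=z\hat G(z)=z\,(1-\chi_\theta(z))\,\hat V_\theta(z).\tag{10}$$
So $\Delta$ vanishes, with multiplicity, at every zero of $1-\chi_\theta$ in the half-plane, and in particular at $\zeta(\theta)$. There are three cases.

If $\Theta$ accumulates in $(0,1)$, then $\Delta\equiv0$ by the identity theorem.

If $\Theta$ accumulates at 1, then $\phi=\phi_0$ along a sequence $z\downarrow0$. Suppose that the moments $m_i$ of orders $i<k$ agree. By monotone convergence,
$$k!\,(-z)^{-k}\Big[\phi(z)-\sum_{i<k}\frac{m_i(-z)^i}{i!}\Big]\to\mathsf E_F[s^k]\qquad(z\downarrow0),$$
and the same holds for $F_0$. So all moments agree by induction. Since $F_0$ has an exponential moment, $F=F_0$.

Otherwise, the sum over $\Theta\cap(0,\delta)$ diverges for every $\delta>0$. Choose $\delta$ so that $\chi_\theta(2)<1$ for $\theta<\delta$, and define
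$$I_\theta(z)=e^{-\theta z}\,\frac{1-\chi_\theta(z)}{1-\chi_\theta(-z)}.$$
This function is bounded in the right half-plane. It is analytic across the imaginary axis and has modulus one there. By the canonical factorization [14, Ch. II], it is a Blaschke product times $e^{-\tau z}$ for some $\tau\ge0$.

The measure $a_\theta$ dominates the law of $\theta-s_1$ on $(0,\theta]$. Hence $\chi_\theta(x)\ge F_0(\eta)e^{(\theta-\eta)x}$ for $x>0$ and every $\eta\in(0,\theta)$. Letting $x\to\infty$ and then $\eta\to0$ forces $\tau=0$. Thus $I_\theta$ is a Blaschke product.

By (5), each zero of $I_\theta$ satisfies $\theta=-\ln|\phi_0(z)|/\operatorname{Re}z$, so different rates have disjoint zero sets. For $1\le x\le2$ we have $0<1-\chi_\theta(x)\le1-\chi_\theta(-x)$, and hence $0<I_\theta(x)\le e^{-\theta x}$.

Dividing a bounded analytic function by a Blaschke product of some of its zeros does not increase its supremum. Therefore, for every finite $\Theta'\subset\Theta\cap(0,\delta)$,
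$$|\Delta(x)|\le2\prod_{\theta\in\Theta'}I_\theta(x)\le2\exp\Big(-x\sum_{\theta\in\Theta'}\theta\Big),\qquad1\le x\le2.$$
The right side can be made arbitrarily small. So $\Delta\equiv0$ and $F=F_0$. ∎

**Remark 3.** The construction also preserves the law of $L_\theta$. So (1) holds for a non-exponential channel on any summable set of rates, such as $\{2^{-n}:n\ge1\}$.

If only $L_\theta$ is observed, we prove a slightly weaker converse. By (6) its law still gives $\Delta(\zeta(\theta))=0$. For exponential service, $\zeta(\theta)\le(2/\theta)\ln(e/\theta)$. The first two cases above and the Blaschke condition then show that (1) forces exponential service whenever $\sum_\Theta\theta/\ln(e/\theta)=\infty$.

## VI. An Explicit Example

Fix one load $\theta$. Let $\omega(x)=\sin^4(\pi(x-\theta))$ on $[\theta,\theta+1]$, and $\omega=0$ elsewhere. For $x\ge0$, put
$$F(x)=1-e^{-x}+\tfrac1{400}\big[\omega'(x)+\omega(x)-\omega(x+\theta)\big].$$
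The bracket vanishes outside $[0,2]$ and has integral zero. Its derivative is less than $48$ in modulus, and $48/400<e^{-2}$. Hence $F$ is a channel.

By Remark 1 the bracket equals $T_\theta\omega'$, so (9) holds. This channel is not memoryless, yet at load $\theta$ its queue has exactly the distribution (1).

## VII. Conclusion

For regular i.i.d. block fading channels, neither the average delay curve nor the average busy period curve identifies the channel, even when it is known exactly at all rates. Complete backlog distributions identify it precisely when the probing rates have an infinite sum.

Theorem 1 has three limitations. Its channels are small perturbations of the reference and are not given in closed form. Its delay is averaged over nats, and we do not claim that the average number of whole packets is also preserved. Finally, it matches one curve at a time. We leave open whether two curves together determine the channel.

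## Appendix: Proof of Theorem 1

### A. The perturbation

Let $r=j+p+d+3$. For $b\ge2$, let $X_b$ be the space of real $C^{r+1}$ functions on $\mathbb R$ that vanish outside $[0,b]$, with the $C^{r+1}$ norm. Let $Y$ be the space of real functions in $C^r[0,1]$ whose derivatives of orders $0,\dots,r$ vanish at zero. Constants $C$ may depend on $F_0$, $r$ and $b$, but not on $\theta$, $z$ or $h$.

For $h\in X_b$, set
$$f=f_0+h^{(j+2)},\qquad\text{so that}\qquad\phi(z)=\phi_0(z)+z^{j+2}\hat h(z).$$
Taylor's formula gives $|h^{(j+2)}(x)|\le\|h\|x^p$. Integration by parts gives $\int x^ih^{(j+2)}(x)\,dx=0$ for $0\le i\le j+1$. By (R2), for small $\|h\|$ the function $f$ is the density of a channel $F$ with properties 2 and 3. It remains to arrange property 1.

### B. A formula that stays regular at the capacity

**Lemma 2.** *There exist $c\in(0,c_0)$ and $c_1>0$ such that*
$$|1-e^{\theta z}\phi_0(z)|\ge c_1\min(1,|z|^2)\qquad\text{for }-c\le\operatorname{Re}z\le0,\quad0\le\theta\le1.$$

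*Proof.* Near zero, $e^{\theta z}\phi_0(z)=e^{z(\theta-\alpha(z))}$ and $\alpha(z)=1-\beta z+O(z^2)$ with $\beta>0$. If $\operatorname{Re}z\le0$ and $\theta\le1$, then $|1-\theta-\beta z|\ge\beta|z|$. So there is $\delta>0$ such that, for $|z|\le\delta$,
$$|1-e^{\theta z}\phi_0(z)|\ge\tfrac12|z|\,|\alpha(z)-\theta|\ge\tfrac14\beta|z|^2.$$

Since $F_0$ has a density, $\sup_{|y|\ge\delta/2}|\phi_0(iy)|<1$. Also $\phi_0'$ is bounded on $\operatorname{Re}z\ge-c_0/2$. For small $c$, it follows that $|e^{\theta z}\phi_0(z)|$ is bounded away from one on the rest of the strip. ∎

Let $\ell$ be the line $\operatorname{Re}z=-c$, oriented upward. Integration by parts and Plancherel's theorem give
$$|\hat h(z)|\le\frac{C\|h\|}{(1+|z|)^{r+1}}\quad(-c\le\operatorname{Re}z\le1),\qquad\int_\ell|z^{r+1}\hat h(z)|^2|dz|\le C\|h\|^2.\tag{A.1}$$
Define
$$g_\theta(z)=\frac{e^{\theta z}}{1-e^{\theta z}\phi_0(z)},\qquad w_\theta(z)=z^{j+2}\hat h(z)g_\theta(z).$$
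By Lemma 2 and (A.1), $|w_\theta|\le1/4$ on the strip $-c\le\operatorname{Re}z\le0$, for all $\theta\in[0,1]$, once $\|h\|$ is small. We may then set
$$\Psi(h)(\theta)=-\frac1{2\pi i}\int_\ell\ln(1-w_\theta(z))\,\frac{dz}{z^{j+1}},\qquad0\le\theta\le1.\tag{A.2}$$

**Lemma 3.** *For small $\|h\|$ and all $\theta\in(0,1)$,*
$$\kappa_j(F;\theta)-\kappa_j(F_0;\theta)=j!\,\Psi(h)(\theta).$$

*Proof.* Fix $\theta$. Both channels have mean one, so for all small $\sigma>0$ the numbers $e^{\theta\sigma}\phi(\sigma)$ and $e^{\theta\sigma}\phi_0(\sigma)$ are less than one. Laplace inversion gives
$$\mathsf E[(x-S_n)^j;\,S_n<x]=\frac{j!}{2\pi i}\int_{\operatorname{Re}z=\sigma}e^{xz}\phi(z)^n\frac{dz}{z^{j+1}}.$$

Take $x=n\theta$, divide by $n$ and sum. By (3) and (A.1), sum and integral may be interchanged. Subtract the same formula for $F_0$, and use
$$1-e^{\theta z}\phi=(1-e^{\theta z}\phi_0)(1-w_\theta).$$
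The difference of the $\kappa_j$ is then $j!$ times the right side of (A.2), with $\ell$ replaced by $\operatorname{Re}z=\sigma$. The logarithms are principal, because $1-e^{\theta z}\phi$ and $1-e^{\theta z}\phi_0$ have positive real part on that line.

The function $1-e^{\theta z}\phi_0(z)$ has a simple zero at the origin, and no other zero in $-c\le\operatorname{Re}z<\zeta(\theta)$. So $w_\theta/z^{j+1}$ is analytic there. Moreover, $w_\theta\to0$ uniformly at infinity in $-c\le\operatorname{Re}z\le\sigma$. After decreasing $\sigma$, we have $|w_\theta|\le1/2$ on this strip. The integrand is thus analytic on the strip and is $O(|z|^{-r})$. We may move the contour to $\ell$. ∎

### C. Smoothness and the linearization

**Lemma 4.** *The map $\Psi$ is real analytic from a neighborhood of zero in $X_b$ into $Y$. Its derivative at zero is*
$$Ah(\theta)=\frac1{2\pi i}\int_\ell z\hat h(z)g_\theta(z)\,dz=h'(\theta)+Kh(\theta),\tag{A.3}$$
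*where $K:X_b\to Y$ is compact.*

*Proof.* On $\ell$, both $|z|$ and $|1-e^{\theta z}\phi_0|$ are bounded below. Since $g_\theta-e^{\theta z}=\phi_0e^{\theta z}g_\theta$, (3) gives, for $0\le i\le r+1$,
$$|\partial_\theta^ig_\theta(z)|\le C|z|^i,\qquad|\partial_\theta^i(g_\theta(z)-e^{\theta z})|\le C|z|^{i-1}.\tag{A.4}$$

Expand the logarithm in (A.2). The linear term is (A.3), where
$$Kh(\theta)=\frac1{2\pi i}\int_\ell z\hat h(z)\,\big(g_\theta(z)-e^{\theta z}\big)\,dz.$$
By (A.1), (A.4) and the Cauchy–Schwarz inequality, the part of this integral with $|z|>R$ has $C^r$ norm at most
$$C\int_{|z|>R}|z|^r|\hat h|\,|dz|\le C\|h\|R^{-1/2}.$$
The remaining part maps boundedly into $C^{r+1}[0,1]$, and so is compact into $C^r[0,1]$. Thus $K$ is a norm limit of compact operators.

The term of degree $n\ge2$ comes from the $n$-linear form
$$\frac1{2\pi i\,n}\int_\ell g_\theta(z)^n\prod_{k=1}^n\big(z^{j+2}\hat h_k(z)\big)\frac{dz}{z^{j+1}}.$$
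For $i\le r$ we have $|\partial_\theta^i g_\theta^n|\le n^rC^n|z|^r$. By (A.1), two of the factors in the product contribute $|z|^{2(j+1-r)}$, and the others are bounded. The differentiated integrand is therefore at most
$$n^rC^n|z|^{j+1-r}\prod_k\|h_k\|,$$
after enlarging $C$. This is integrable because $r\ge j+3$. The forms thus have norms at most $C_1^n$ for some $C_1$, and the series converges in $C^r[0,1]$ for small $\|h\|$. Its values are real by conjugate symmetry.

It remains to check the behavior at $\theta=0$. Apply (7) with $\psi(x)=x^j\mathbf 1_{x>0}$, for which $R=j!\,h'$. Since $|h'(x)|\le\|h\|x^r$, Lemmas 1 and 3 give
$$\Psi(h)(\theta)=h'(\theta)+O(\theta^{r+1})=o(\theta^r).$$
So $\Psi$ takes values in the closed subspace $Y$. The same is then true of $A$ and $K$. ∎

### D. The linearization is onto

The map $h\mapsto h'|_{[0,1]}$ has a bounded right inverse $J:Y\to X_2$. To construct it, integrate from zero, continue past 1 by the Taylor polynomial of degree $r+1$, and multiply by a fixed smooth cutoff. By Lemma 4, $AJ=I+KJ$ is a Fredholm operator on $Y$.

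**Lemma 5.** *For all sufficiently large $b$, $A(X_b)=Y$.*

*Proof.* Formula (A.3) does not depend on $b$, so the subspaces $A(X_b)$ increase with $b$. They all contain $AJ(Y)$, which is closed and has finite codimension. They are therefore closed and eventually constant.

Suppose that the lemma fails. Then some nonzero $\lambda\in Y^*$ annihilates every $A(X_b)$. Extend $\lambda$ to $C^r[0,1]$, and regard it as a distribution on $\mathbb R$ supported in $[0,1]$. Smooth functions that vanish near zero are dense in $Y$, so the largest point $\theta^*$ of its support is positive. We will show that $\lambda$ vanishes near $\theta^*$.

*Step 1: analytic continuation.* Put $\Xi(z)=\langle\lambda,zg_\theta(z)\rangle$, with $\lambda$ acting in the variable $\theta$. This function is analytic near $\ell$ and grows at most polynomially on $\ell$.

Fix a nonzero smooth $h\ge0$ supported in $[0,1]$. Applying $\lambda\circ A$ to the translates $h(\cdot-t)$ gives
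$$\int_\ell e^{-tz}\hat h(z)\Xi(z)\,dz=0,\qquad t\ge0.$$
Multiply by $e^{t\xi}$, where $\operatorname{Re}\xi<-c$, and integrate over $t\ge0$. This shows that the Cauchy integral
$$\int_\ell\frac{\hat h(z)\Xi(z)}{z-\xi}\,dz$$
vanishes to the left of $\ell$. By the Plemelj jump formula, a constant multiple of this integral continues $\hat h\,\Xi$ analytically to the whole half-plane $\operatorname{Re}z>-c$.

*Step 2: change of variable.* Let $z^*=\zeta(\theta^*)\ge0$. Choose a thin open rectangle $\mathcal N$ around the segment $[-c,z^*]$, on which $\alpha$ is analytic and $\operatorname{Re}\alpha'<0$. Then $\alpha$ is injective on $\mathcal N$, and is real only at real points.

With $u=z(\theta-\alpha(z))$, we have
$$zg_\theta(z)=\frac{e^{\theta z}}{\alpha(z)-\theta}\cdot\frac{u}{e^u-1}=\frac{e^{z\alpha(z)}}{\alpha(z)-\theta}+H(\theta,z).$$
If $\mathcal N$ is thin enough, then $|\operatorname{Im}u|<2\pi$, so $H$ is analytic for $z\in\mathcal N$ and $\theta$ near $[0,1]$.

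On the connected set $\mathcal N\setminus[z^*,\infty)$, the value $\alpha(z)$ avoids the support of $\lambda$. So $\Xi$ continues to this set as
$$\Xi(z)=e^{z\alpha(z)}\Lambda(\alpha(z))+\langle\lambda,H(\cdot,z)\rangle,\qquad\Lambda(\xi)=\Big\langle\lambda,\frac1{\xi-\theta}\Big\rangle.\tag{A.5}$$
The last term in the formula for $\Xi$ is analytic on all of $\mathcal N$.

*Step 3: contradiction.* By the identity theorem, the continuations in Steps 1 and 2 agree to the right of $\ell$. Since $\hat h(z^*)>0$, the function $\Xi$ extends analytically to a full neighborhood of $z^*$. By (A.5), $\Lambda$ extends analytically to a full neighborhood of $\theta^*$.

A compactly supported distribution is the jump of its Cauchy transform across the real axis [15, Sec. 3.1]:
$$\lambda=\lim_{\eta\downarrow0}\frac{\Lambda(\cdot-i\eta)-\Lambda(\cdot+i\eta)}{2\pi i}.$$
Hence $\lambda$ vanishes near $\theta^*$, contrary to the choice of $\theta^*$. ∎

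### E. Completion of the proof

Fix $b$ as in Lemma 5. The Fredholm operator $AJ$ has a bounded right inverse on its range. Choosing preimages under $A$ for a basis of a complement of that range gives a bounded right inverse $J_1:Y\to X_b$ of $A$.

Next, $\ker A$ is infinite-dimensional. Let $X'\subset X_b$ consist of the functions supported in $[1,2]$. Their derivatives vanish on $[0,1]$, so $X'\cap J(Y)=\{0\}$. The functions $h\in X'$ with $Ah\in AJ(Y)$ form a subspace of finite codimension in $X'$. Each of them gives an element $h-Jy$ of $\ker A$, for some $y\in Y$. Linearly independent choices of $h$ give elements that are independent modulo $J(Y)$.

Finally, consider $(v,y)\mapsto\Psi(v+J_1y)$ on $\ker A\times Y$. At the origin this map vanishes, its derivative in $y$ is the identity, and its derivative in $v$ is zero. The implicit function theorem gives $y(v)=O(\|v\|^2)$, for small $v$, such that
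$$\Psi(h_v)=0,\qquad h_v=v+J_1y(v).$$
Since $v=h_v-J_1Ah_v$, the functions $h_v$ are distinct. They have compact support, so the densities $f_0+h_v^{(j+2)}$ are distinct too. Lemma 3 gives property 1, and the form of $h_v$ gives (8). ∎
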